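\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\ns}[1]{\|#1\|^2}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\xs}{x^\star}
\newcommand{\stps}{\texttt{StoPS}\xspace}
\newcommand{\astps}{\texttt{AStoPS}\xspace}
\newcommand{\astp}{\texttt{AStoP}\xspace}
\newcommand{\Run}{\mathtt{Run}}
\newcommand{\Trial}{\mathtt{Trial}}

\title{\astps and \astp: Optimal Linear Rates for\\ Stochastic Polyak Methods without Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic Polyak method \stps of \citet{hmr} minimizes a $\mu$-strongly convex expectation of convex $L$-smooth losses with $\cO(\frac L\mu\log\frac1\epsilon)$ minibatches. It uses neither $L$ nor $\mu$, but it needs the tangent planes of the losses at the minimizer. We improve this result in two ways. Our first method, \astps, uses the same oracle and, with high probability, needs only $\cO\big((\sqrt{L_f/\mu}+\frac{L}{n\mu})\log\frac1\epsilon\big)$ minibatches of size $n$, where $L_f\le L$ is the smoothness constant of the objective. This matches the lower bounds. Our second method, \astp, applies to averages of $N$ losses and needs no information about the minimizer. It uses $\cO\big((N+\sqrt{NL/\mu})\log\frac1\epsilon+N\log\frac L\mu\big)$ evaluations of single losses and their gradients. Neither method is given a step size, a problem constant or a target accuracy. To our knowledge, all earlier methods with these rates are given the smoothness and strong convexity constants.
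\end{abstract}

\section{Introduction}

This paper studies the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\big\{f(x)=\E_\xi[f(x,\xi)]\big\},
\end{equation}
where each loss $f(\cdot,\xi)$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex with minimizer $\xs$. A method draws minibatches $\xi_1,\dots,\xi_n$ of independent samples and evaluates the losses and their gradients, which are unbiased estimates of $f$ and $\nabla f$.

The step size of \citet{polyak} and its stochastic version \citep{sps} replace the constants $L$ and $\mu$ by information about the solution. \citet{hmr} subtract from each loss its tangent plane at $\xs$,
\begin{equation}\label{eq:h}
h(x,\xi)=f(x,\xi)-f(\xs,\xi)-\ip{\nabla f(\xs,\xi),x-\xs},
\end{equation}
and define \stps as minibatch \texttt{SGD} on $h$ with the step size
\[
\gamma_{\stps}=2\,\frac{\frac1n\sum_{i}h(x,\xi_i)}{\ns{\frac1n\sum_{i}\nabla h(x,\xi_i)}} .
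\]
Let $\gamma_{\min}\ge1/L$ be the infimum of this step size over points and minibatches. Their main theorem is
\begin{equation}\label{eq:hmr}
\E\ns{x^K-\xs}\le(1-\mu\gamma_{\min})^K\ns{x^0-\xs}.
\end{equation}
This leaves two things to improve. The worst-case bound $\cO(\frac L\mu\log\frac1\epsilon)$ is not accelerated and does not decrease with $n$. Also, the oracle \eqref{eq:h} is rarely available outside the overparameterized regime, and their implementable variants reach only a neighbourhood of $\xs$. They ask for variance-reduced adaptive methods that converge to $\xs$ in general.

\textbf{Acceleration of Polyak steps} is well understood for exact gradients \citep{lan15,barre,deng}. For stochastic gradients, \citet{gower25} combine momentum with a Polyak step that uses the values $f(\xs,\xi)$, and obtain non-accelerated rates. Accelerated minibatch rates are known when the problem constants are given \citep{ws21,chadha,ilan}. \citet{jilan} adapt both the step size and the batch size for general convex problems, where the rates are sublinear.

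\textbf{Variance reduction} yields the complexity $\cO((N+\sqrt{NL/\mu})\log\frac1\epsilon)$ for averages of $N$ losses when $L$ and $\mu$ are given \citep{katyusha,recapp}. The variance-reduced Polyak method of \citet{js} and the accelerated methods of \citet{liu} and \citet{rodomanov} adapt to $L$, with sublinear rates on bounded domains. Adaptive Catalyst \citep{ivanova} loses logarithmic factors, and restarted Katyusha \citep{tang} uses $L$. Deterministic methods can adapt to both constants \citep{sujanani,jtz}, but each of their iterations costs $N$ evaluations.

\section{Contributions}

Write $\kappa=L/\mu$ and $\kappa_f=L_f/\mu$, where $L_f$ is the smoothness constant of $f$. Table~\ref{tab} compares our results with earlier ones.
\begin{itemize}
\item \textbf{\astps}: With the oracle and assumptions of \stps, and still without any constants, we replace the factor $\kappa$ by $\sqrt{\kappa_f}+\kappa/n$ (Theorem~\ref{thm:astps}). The method also retains \eqref{eq:hmr} up to absolute constants. The main new ingredient is a restart rule that tolerates random failures and does not lose a logarithmic factor.
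\item \textbf{Lower bound}: No algorithm with this oracle can improve the term $\kappa/n$ (Theorem~\ref{thm:lower}). The term $\sqrt{\kappa_f}$ matches the classical bound for gradient methods.
\item \textbf{Practical variant, \astp}: For finite sums, we replace the tangent planes at $\xs$ by affine minorants that the method learns. We obtain the accelerated variance-reduced rate with no prior information (Theorem~\ref{thm:astp}), which answers the question of \citet{hmr} for strongly convex sums. The main new ingredient is an inexact proximal step that costs $\cO(N)$ evaluations and whose success can be checked exactly.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Worst-case complexity at constant confidence. The upper block counts minibatches for \eqref{eq:problem}. The lower block counts evaluations of single losses for finite sums.}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
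Method & Must be given & Complexity\\ \hline
\stps \citep{hmr} & oracle \eqref{eq:h} & $\kappa\log\frac1\epsilon$\\
\citet{ilan}, applied to $h$ & oracle \eqref{eq:h}, $L$, $L_f$, $\mu$ & $(\sqrt{\kappa_f}+\kappa/n)\log\frac1\epsilon$\\
\astps (Theorem~\ref{thm:astps}) & oracle \eqref{eq:h} & $(\sqrt{\kappa_f}+\kappa/n)\log\frac1\epsilon$\\ \hline
Katyusha \citep{katyusha} & $L$, $\mu$ & $(N+\sqrt{N\kappa})\log\frac1\epsilon$\\
Adaptive full-gradient methods & nothing & $N\sqrt{\kappa_f}\log\frac1\epsilon$\\
\astp (Theorem~\ref{thm:astp}) & nothing & $(N+\sqrt{N\kappa})\log\frac1\epsilon+N\log\kappa$\\ \hline
\end{tabular}
\end{table}

\section{Notations and Assumptions}

We work under the assumptions of \citet{hmr}, without overparameterization.

\begin{assumption}[Convexity and smoothness]\label{ass:smooth}
Almost surely, for all $x,y\in\R^d$,
\[
0\le f(x,\xi)-f(y,\xi)-\ip{\nabla f(y,\xi),x-y}\le\tfrac L2\ns{x-y}.
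\]
\end{assumption}

\begin{assumption}[Strong convexity]\label{ass:sc}
For some $\mu>0$ and all $x,y\in\R^d$,
\[
f(x)-f(y)-\ip{\nabla f(y),x-y}\ge\tfrac\mu2\ns{x-y}.
\]
\end{assumption}

Then $f$ is $L_f$-smooth for some $L_f\in[\mu,L]$. We put
\[
\tau=\sqrt{\kappa_f}+\kappa/n,\qquad R_0=\n{x^0-\xs},\qquad\Delta_0=f(x^0)-f(\xs).
\]
The \emph{tangent} of a function $\phi$ at $y$ is the affine function $u\mapsto\phi(y)+\ip{\nabla\phi(y),u-y}$, and the \emph{slope} of an affine function is its gradient. We write $[t]_+=\max\{t,0\}$. The letter $C$ and the notation $\cO(\cdot)$ involve only absolute constants.

\section{Accelerated Stochastic Polyak Methods}

We now state the methods and their guarantees. All proofs are in the supplementary materials.

\subsection{Acceleration with the Same Oracle: \astps}

The building block is Nesterov's three-sequence scheme, with the gradient step replaced by a projection onto a random half-space that contains $\xs$.

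\begin{framed}
\noindent\textbf{Algorithm 1:} $\Run(x,T)$. Set $x_0=z_0=x$. For $k=1,\dots,T$, with $\alpha_k=2/(k+1)$:
\begin{enumerate}
\item Set $y_k=(1-\alpha_k)x_{k-1}+\alpha_kz_{k-1}$.
\item Draw a fresh minibatch. Let $\ell_k$ be the tangent of $\frac1n\sum_ih(\cdot,\xi_i)$ at $y_k$, with slope $g_k$.
\item Set $z_k=z_{k-1}-\dfrac{[\ell_k(z_{k-1})]_+}{\ns{g_k}}\,g_k$, or $z_k=z_{k-1}$ if $g_k=0$.
\item Set $x_k=(1-\alpha_k)x_{k-1}+\alpha_kz_k$.
\end{enumerate}
Return $x_T$.
\end{framed}

A run of length one is a \stps step with half the step size. We show that a run never increases the distance to $\xs$, and that a run of length $T\ge C\tau$ halves it except with probability exponentially small in $T/\tau$. It remains to choose $T$ without knowing $\tau$.

\begin{framed}
\noindent\textbf{Algorithm 2:} \astps. Set $w=x^0$. For epochs $t=0,1,\dots$, with $B=2^t$:
\begin{enumerate}
\item \emph{Probe.} Compute $w'=\Run(w,B)$ and
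\[
J=8\left\lceil\log_2\frac{\n{w'-x^0}}{\n{w'-w}}+3\right\rceil,
\]
clipped to $[1,B]$. Take $J=1$ if either norm is zero. Set $w\gets w'$.
\item \emph{Restarts.} Repeat $J$ times: $w\gets\Run(w,\lfloor B/J\rfloor)$.
\item \emph{Sweep.} For $j=0,\dots,t$, repeat $\lfloor2^{t-j}/(j+1)^2\rfloor$ times: $w\gets\Run(w,2^j)$.
\end{enumerate}
\end{framed}

The probe estimates how many times the distance to $\xs$ has been halved so far, and $J$ is a fixed multiple of that number. If the resulting runs are long enough, the number of halvings grows faster than the budget $B$. If they are too short, then $J$ is at least of order $B/\tau$, so the desired progress has already been made. The sweep is needed only for the bound in expectation.

\begin{theorem}\label{thm:astps}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:sc} hold. Let $x^K$ be the output of the last run that \astps completes within its first $K$ minibatches, or $x^0$ if there is none. Then $\n{x^K-\xs}$ is almost surely nonincreasing in $K$, and the following hold.
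\begin{enumerate}
\item[(i)] For all $\epsilon\in(0,R_0^2)$ and $\delta\in(0,1)$, we have $\ns{x^K-\xs}\le\epsilon$ with probability at least $1-\delta$ once
\[
K\ge C\left(\sqrt{\frac{L_f}{\mu}}+\frac{L}{n\mu}\right)\left(\log\frac{2R_0^2}{\epsilon}+\log^2\frac2\delta\right).
\]
\item[(ii)] For all $K\ge0$,
\[
\E\ns{x^K-\xs}\le3\exp\left(-\frac KC\max\left\{\mu\gamma_{\min},\ \frac1{\tau\log^2(2\tau)}\right\}\right)R_0^2 .
\]
\end{enumerate}
\end{theorem}

By (i), the speedup is linear in the batch size up to $n=\kappa/\sqrt{\kappa_f}$, where the method reaches the deterministic accelerated rate. The first term of the maximum in (ii) recovers \eqref{eq:hmr} up to constants.

Algorithm~1 is a stochastic form of the accelerated level methods of \citet{lan15} and \citet{deng}. Its third step is the step of the \texttt{IAM} method of \citet{gower25}, which uses two sequences and is not accelerated. The sweep follows the known idea of cycling through restart periods \citep{fq}, which loses logarithmic factors. The probe avoids that loss in (i).

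\subsection{Optimality of \astps}

The next bound holds for every algorithm, even one that is told $L$ and $\mu$ and sees each sampled loss in full. \citet{ws21} prove related bounds for interpolation learning. We include a short proof that covers the oracle \eqref{eq:h} and constant confidence.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge2$ and $n,K\ge1$. For every randomized algorithm that uses $nK$ samples, there are a dimension $d$ and a problem satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:sc}, with $L_f=\mu$, $x^0=0$ and $h(\cdot,\xi)=f(\cdot,\xi)$, on which the output $\hat x$ satisfies
\[
\Prob\left(\ns{\hat x-\xs}\ge\tfrac14e^{-2nK/\kappa}R_0^2\right)\ge0.9 .
\]
\end{theorem}

For $\kappa_f\ge2$ and in high dimension, methods that stay in $x^0$ plus the span of the observed gradients need $\Omega(\sqrt{\kappa_f}\log(R_0^2/\epsilon))$ iterations even without noise \citep[Theorem~2.1.13]{nesterov}. That argument is unaffected by knowledge of $f(\xs)$. Hence, for fixed $\delta$, Theorem~\ref{thm:astps}(i) is optimal in this class of methods, which contains \stps and \astps.

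\subsection{Beyond the Oracle at the Minimizer: \astp}

Now let $f=\frac1N\sum_{i=1}^Nf_i$, with $\xi$ uniform on $\{1,\dots,N\}$. One \emph{evaluation} returns $f_i(x)$ and $\nabla f_i(x)$ for an index and a point of our choice. Nothing else is available.

In place of the tangent of $f_i$ at $\xs$, we store an affine function $\ell_i\le f_i$ with slope $s_i$ and take Polyak steps on $f_i-\ell_i$. Write $\ell=\frac1N\sum_i\ell_i$ and $s=\frac1N\sum_is_i$. The following routine approximately minimizes $f+\frac\rho2\ns{\cdot-c}$, using a reference point $x$.

\begin{framed}
\noindent\textbf{Algorithm 3:} $\Trial(x,c,\rho)$. Set $\gamma=1/(\rho N)$ and $z=c$. Evaluate all $f_i$ at $x$.
\begin{enumerate}
\item \emph{Shuffled pass.} For each $i$, in a uniformly random order, let $\ell_i$ be the tangent of $f_i$ at the current $z$, and then set $z\gets z-\gamma\,(s_i-\nabla f_i(x)+\nabla f(x))$.
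\item \emph{Polyak steps.} Draw $m$ uniformly from $\{24N,\dots,25N-1\}$. Repeat $m$ times: draw $i$ uniformly, let $\tilde\ell$ be the tangent of $f_i$ at $z$, let $G=\nabla f_i(z)-s_i$, and set
\[
\eta=\min\left\{\gamma,\frac{f_i(z)-\ell_i(z)}{\ns G}\right\},\qquad z\gets z-\eta G,\qquad\ell_i\gets\Big(1-\frac\eta\gamma\Big)\ell_i+\frac\eta\gamma\,\tilde\ell .
\]
Take $\eta=\gamma$ if $G=0$.
\item \emph{Test.} Return $(z,s)$. The trial is \emph{accepted} if
\begin{equation}\label{eq:test}
f(z)-\ell(z)\le\tfrac\rho2\ns{z-c}+\tfrac12\big(f(x)-\ell(x)\big).
\end{equation}
\end{enumerate}
\end{framed}

A trial costs at most $28N$ evaluations. We show that it is accepted with probability at least $0.99$ if $\rho\ge2L/N$, and that every accepted trial gives a valid accelerated step, whatever the value of $\rho$. The second fact is deterministic. It lets us search for $L$ and $\mu$ separately: rejections adjust $\rho$, and slow progress over accepted trials adjusts the estimate of $\mu$.

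\begin{framed}
\noindent\textbf{Algorithm 4:} \astp. Pick any $x'\ne x^0$ and let $\lambda=\n{\nabla f(x')-\nabla f(x^0)}/\n{x'-x^0}$. Set $w_0=x^0$, $\mu_1=\mu_2=\lambda$ and $\rho=\lambda/N$. For cycles $j=1,2,\dots$:
\begin{enumerate}
\item Set $x=v=w_{j-1}$ and $A=1/\mu_j$.
\item While $A<12/\mu_j$, set $a=\min\{A,\sqrt{A/\rho}\}$ and $c=\frac{Ax+av}{A+a}$, and call $\Trial(x,c,\rho)$.
\begin{itemize}
\item If it is accepted, set $x\gets z$, $v\gets v-as$, $A\gets A+a$ and $\rho\gets\rho/2$.
\item Otherwise set $\rho\gets2\rho$.
\end{itemize}
\item Set $w_j=x$ and $D_j=f(w_{j-1})-f(w_j)$. Stop if $D_j=0$.
\item If $j\ge2$, set $\mu_{j+1}=\min\{\mu_j,\ \mu_{j-1}D_{j-1}/(2D_j)\}$.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:astp}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:sc} hold for $f=\frac1N\sum_if_i$. The values $f(w_j)$ produced by \astp are nonincreasing. For all $\epsilon\in(0,\Delta_0)$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the method produces a point $w_j$ with $f(w_j)-f(\xs)\le\epsilon$ within
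\[
C\left[\left(N+\sqrt{\frac{NL}{\mu}}\right)\log\frac{2\Delta_0}{\epsilon}+N\log\frac{L}{\mu\delta}\right]
\]
evaluations.
\end{theorem}

The choice $\delta=\epsilon/\Delta_0$ gives expected suboptimality at most $2\epsilon$ at the cost shown in Table~\ref{tab}. Compared with tuned Katyusha, the only extra term is $N\log\kappa\le N\log N+\sqrt{N\kappa}$. It does not depend on $\epsilon$, and it is absorbed once $\epsilon\le\Delta_0/N$. For $\kappa\ge CN$ and small $\epsilon$, the bound matches the lower bound of \citet{ws16} for randomized methods that know the constants. \citet{arjevani} shows that acceleration without knowledge of $\mu$ is impossible for a class of oblivious methods. \astp lies outside that class because its parameters depend on the observed values.

Several parts of the method come from earlier work. The outer loop is an accelerated proximal point method with a relative error test \citep{ms,catalyst}. The shuffled pass uses the \texttt{SVRG} estimator \citep{svrg}. The Polyak steps are \texttt{MISO} or \texttt{SDCA} steps \citep{catalyst,sdca} with the exact line search of \citet{bcfw}. The step equals its cap when $\rho\ge2L/N$, and the Polyak ratio keeps the dual value nondecreasing for smaller $\rho$. Estimating $\mu$ from successive decreases is an idea of \citet{aujol}, and our counting of doublings and halvings follows \citet{cs}.

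The closest work is \texttt{RECAPP} \citep{recapp}, which removes the logarithmic factor of Catalyst by allowing an error proportional to a Bregman divergence at the previous iterate. Its conditions hold in expectation and involve the exact proximal point, so the algorithm cannot check them. The last term of \eqref{eq:test} is a computable substitute for that divergence, and the shuffled pass makes the test attainable in $\cO(N)$ evaluations.

\section{Conclusion}

The oracle of \stps suffices for the optimal accelerated minibatch rate without any problem constants. For finite sums, the accelerated variance-reduced rate requires neither that oracle nor the constants.

The results have some limits. We do not know whether the term $\log^2(2/\delta)$ or the factor $\log^2(2\tau)$ in Theorem~\ref{thm:astps} is necessary. \astp stores $\cO(N)$ vectors. Its bound depends on the largest smoothness constant of the $f_i$, while methods that are told all the individual constants can do better by importance sampling \citep{wz}. Finally, our absolute constants are large, and we have run no experiments.

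\clearpage
\appendix
\part*{Supplementary Materials}

\section{Proofs}

We use two standard facts about an $L$-smooth function $\phi$ on $\R^d$:
\begin{align}
\ns{\nabla\phi(x)}&\le2L\phi(x)&&\text{if }\phi\ge0,\label{eq:self}\\
\ns{\nabla\phi(x)-\nabla\phi(y)}&\le L\ip{\nabla\phi(x)-\nabla\phi(y),x-y}&&\text{if $\phi$ is convex.}\label{eq:coco}
\end{align}
We also use the Bernstein form of \citet[Theorem~3.4]{pinelis}. Let $(M_k)$ be a martingale in a Euclidean space with $M_0=0$. Suppose that, almost surely, its increments have norm at most $b$ and their conditional second moments sum to at most $V$. Then, for $r>0$,
\begin{equation}\label{eq:bern}
\Prob\Big(\max_k\n{M_k}\ge r\Big)\le2\exp\left(-\frac{r^2}{2(V+br/3)}\right).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:astps}}

Let $\Theta$ be the smallest power of two that is at least $3\cdot10^5\,\tau$.

\begin{lemma}\label{lem:run}
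Let $R=\n{x-\xs}$ and $x_T=\Run(x,T)$.
\begin{enumerate}
\item[(a)] Almost surely, $\n{x_T-\xs}\le R$.
\item[(b)] If $T=1$, then $\E\ns{x_T-\xs}\le(1-\mu\gamma_{\min}/4)R^2$.
\item[(c)] If $T\ge\Theta$, then $\Prob(\n{x_T-\xs}>R/2)\le e^{-4T/\Theta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $h(\cdot,\xi)$ is convex, $L$-smooth and nonnegative, and it vanishes at $\xs$ together with its gradient. Its mean is $h(u):=f(u)-f(\xs)\ge\frac\mu2\ns{u-\xs}$.

(a) By convexity, $\ell_k(\xs)\le0$. The point $z_k$ is the projection of $z_{k-1}$ onto $\{\ell_k\le0\}$, which is all of $\R^d$ if $g_k=0$. With $e_k=z_k-z_{k-1}$, this gives
\begin{equation}\label{eq:fejer}
\ell_k(z_k)\le0,\qquad\ns{z_k-\xs}\le\ns{z_{k-1}-\xs}-\ns{e_k}.
\end{equation}
Hence $\sum_k\ns{e_k}\le R^2$. Moreover, all $z_k$, and their convex combinations $x_k$ and $y_k$, lie within distance $R$ of $\xs$.

(b) Here $y_1=x$ and $x_1=z_1$. If $g_1\ne0$, then $\ns{e_1}=\frac12\gamma_{\stps}\,\ell_1(x)$. If $g_1=0$, then $0\le\ell_1(x)=\ell_1(\xs)\le0$. In both cases $\ns{e_1}\ge\frac12\gamma_{\min}\ell_1(x)$. Now use $\E\ell_1(x)=h(x)\ge\mu R^2/2$ in \eqref{eq:fejer}.

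(c) Assume $R>0$. Let $A_k=k(k+1)/2$, so that $A_k\alpha_k=k$, $A_k(1-\alpha_k)=A_{k-1}$ and $A_k\alpha_k^2\le2$. Let $\bar\ell_k$ be the tangent of $h$ at $y_k$. Since $x_k-y_k=\alpha_ke_k$, smoothness and convexity give
\[
A_kh(x_k)\le A_k\bar\ell_k(x_k)+L_f\ns{e_k}\le A_{k-1}h(x_{k-1})+k\bar\ell_k(z_k)+L_f\ns{e_k}.
\]
By \eqref{eq:fejer},
\[
\bar\ell_k(z_k)\le(\bar\ell_k-\ell_k)(z_k)=(\bar\ell_k-\ell_k)(z_{k-1})+\ip{\nabla h(y_k)-g_k,e_k}.
\]
We collect both noise terms in one vector $M_k\in\R\times(\R^d)^T$. Its scalar coordinate is $\frac1R\sum_{j\le k}j(\bar\ell_j-\ell_j)(z_{j-1})$. Its $j$th block is $j(\nabla h(y_j)-g_j)$ for $j\le k$, and zero for $j>k$. Summing the inequalities above and applying Cauchy--Schwarz with $\sum_j\ns{e_j}\le R^2$, we obtain
\[
A_kh(x_k)\le L_fR^2+\sqrt2\,R\n{M_k}.
\]
Put $U=\mu T^2R^2/16$ and $r=U/(3R)$. Since $T^2\ge32\kappa_f$, we have $L_fR^2\le U/2$. Therefore
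\begin{equation}\label{eq:imp}
\n{M_k}<r\quad\Longrightarrow\quad A_kh(x_k)\le U .
\end{equation}

Next we bound $h$ at the query points. Smoothness, Young's inequality and \eqref{eq:self} give $h(u')\le2h(u)+L_f\ns{u'-u}$ for all $u,u'$. Also $\n{y_k-x_{k-1}}\le2\alpha_kR$, and $A_k\le3A_{k-1}$ for $k\ge2$. Thus
\[
A_kh(y_k)\le6A_{k-1}h(x_{k-1})+8L_fR^2 .
\]
This also holds for $k=1$, because $h(y_1)\le L_fR^2/2$. By \eqref{eq:imp},
\begin{equation}\label{eq:imp2}
\n{M_{k-1}}<r\quad\Longrightarrow\quad A_kh(y_k)\le10U .
\end{equation}

Now reveal the $nT$ samples one at a time. For a sample $\xi$ of step $k$, let $\ell_\xi$ be the tangent of $h(\cdot,\xi)$ at $y_k$, with slope $G$. This sample adds $\E X-X$ to $M$, where $X$ has scalar coordinate $\frac{k}{nR}\ell_\xi(z_{k-1})$, has $k$th block $\frac knG$, and is zero elsewhere. Expectations here are conditional on the past. From $0\le h(y_k,\xi)\le\ip{G,y_k-\xs}$ we get
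\[
\ip{G,z_{k-1}-y_k}\le\ell_\xi(z_{k-1})\le\ip{G,z_{k-1}-\xs}.
\]
So $|\ell_\xi(z_{k-1})|\le2R\n G$ and $\ns X\le5k^2\ns G/n^2$. We have $\n G\le LR$, and $\E\ns G\le2Lh(y_k)$ by \eqref{eq:self}. The increment therefore has norm at most $b=5TLR/n$ and conditional second moment at most $20LA_kh(y_k)/n^2$.

Stop the martingale at the end of the first step $k$ with $\n{M_k}\ge r$. By \eqref{eq:imp2}, the stopped martingale satisfies the hypotheses of \eqref{eq:bern} with $V=200TLU/n$. Since $br/3\le TLU/n$,
\[
\Prob\Big(\max_{k\le T}\n{M_k}\ge r\Big)\le2\exp\left(-\frac{nU}{9\cdot402\,TLR^2}\right)\le2\exp\left(-\frac{nT}{60000\,\kappa}\right)\le2e^{-5T/\Theta}\le e^{-4T/\Theta}.
\]
Outside this event, \eqref{eq:imp} gives $h(x_T)\le2U/T^2=\mu R^2/8$, and so $\n{x_T-\xs}\le R/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:astps}]
Monotonicity follows from Lemma~\ref{lem:run}(a). Epoch $t$ uses at most $4\cdot2^t$ minibatches, so fewer than $4\cdot2^t$ are used before it starts.

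(i) Call a run \emph{good} if it at least halves the distance to $\xs$. Let $w_t$ be the point at the start of epoch $t$, and put
\[
H_t=\log_2\frac{R_0}{\n{w_t-\xs}}\in[0,\infty],\qquad m_t=\frac{2^t}{\Theta}.
\]
The sequence $H_t$ is nondecreasing. We claim that if $m_t\ge1$, then with conditional probability at least $1-2e^{-m_t/2}$ given the past,
\begin{equation}\label{eq:rec}
H_{t+1}+1\ge\min\{m_t/48,\ 4(H_t+1)\}.
\end{equation}
If $8(H_t+6)>m_t$, then already $H_t+1\ge(H_t+6)/6>m_t/48$. So assume $8(H_t+6)\le m_t$.

The probe is good except with probability $e^{-4m_t}$. In that case $\n{w'-\xs}\le\frac12\n{w_t-\xs}\le\frac12R_0$. By the triangle inequality, both $\n{w'-w_t}/\n{w_t-\xs}$ and $\n{w'-x^0}/R_0$ lie in $[\frac12,\frac32]$. The logarithm in the definition of $J$ is then within $\log_23$ of $H_t$. Hence no clipping occurs, and
\[
8(H_t+1)\le J\le8(H_t+6)\le m_t .
\]
The restarts thus have length $T=\lfloor2^t/J\rfloor\ge\Theta$, and $JT\ge2^{t-1}$. Apply Lemma~\ref{lem:run}(c) conditionally to each of them, and take a union bound over subsets. The probability that at least $J/2$ of them are not good is at most
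\[
2^Je^{-2JT/\Theta}\le e^{-JT/\Theta}\le e^{-m_t/2}.
\]
Otherwise $H_{t+1}\ge J/2\ge4(H_t+1)$. This proves the claim.

Let $t_0$ be the first epoch with $m_{t_0}\ge2\log(4/\delta)$, so that $m_{t_0}\le4\log(4/\delta)$. Since $\sum_{t\ge t_0}2e^{-m_t/2}\le4e^{-m_{t_0}/2}\le\delta$, with probability at least $1-\delta$ inequality \eqref{eq:rec} holds for all $t\ge t_0$. On this event, induction from $H_{t_0}\ge0$ gives
\[
H_t+1\ge\min\{m_t/96,\ (m_t/m_{t_0})^2\}\qquad\text{for all }t\ge t_0 .
\]
Let $\Lambda=1+\frac12\log_2(R_0^2/\epsilon)$, and take the first $t$ with $m_t\ge\max\{96\Lambda,m_{t_0}\sqrt\Lambda\}$. Then $H_t+1\ge\Lambda$, which means $\ns{w_t-\xs}\le\epsilon$. The number of minibatches used before epoch $t$ is at most $4\Theta m_t=\cO(\tau(\Lambda+m_{t_0}^2))$. This proves (i).

(ii) Assume $R_0>0$. For $K\ge8$, the epoch with $K/16<2^t\le K/8$ is completed within $K$ minibatches. Its sweep contains $2^t$ runs of length one. By Lemma~\ref{lem:run}(a) and (b),
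\[
\E\ns{x^K-\xs}\le e^{-\mu\gamma_{\min}K/64}R_0^2 .
\]
The same sweep contains $\lfloor2^t/(\Theta(1+\log_2\Theta)^2)\rfloor$ runs of length $\Theta$. By Lemma~\ref{lem:run}(a) and (c), each multiplies the expected squared distance by at most $\frac14+e^{-4}\le e^{-1}$. Hence
\[
\E\ns{x^K-\xs}\le\exp\left(1-\frac{K}{16\,\Theta(1+\log_2\Theta)^2}\right)R_0^2 .
\]
These two bounds give (ii) for $K\ge8$. Lemma~\ref{lem:run}(b) implies $\mu\gamma_{\min}\le4$, and $\tau\ge1$. So for $K<8$ and large $C$, the right side of (ii) is at least $R_0^2$, and monotonicity suffices.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Draw $\xs$ uniformly from $\{-1,1\}^d$, so that $R_0^2=d$. Let $\xi\in\{0,1\}^d$ have independent coordinates $\xi^{(j)}$ with mean $1/\kappa$, and set
\[
f(x,\xi)=\frac L2\sum_{j=1}^d\xi^{(j)}(x_j-\xs_j)^2 .
\]
Then $f(x)=\frac\mu2\ns{x-\xs}$, both assumptions hold, and $h(\cdot,\xi)=f(\cdot,\xi)$.

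Call coordinate $j$ \emph{unseen} if $\xi^{(j)}=0$ in all $nK$ samples. Coordinates are unseen independently, with probability $q=(1-1/\kappa)^{nK}\ge e^{-2nK/\kappa}$. Condition on the sampled losses and on the randomness of the algorithm. Then $\hat x$ is fixed, while the unseen coordinates of $\xs$ are still independent uniform signs.

Let $Z$ count the unseen $j$ with $\xs_j=-\operatorname{sign}(\hat x_j)$, where $\operatorname{sign}(0)=1$. Then $\ns{\hat x-\xs}\ge Z$, and unconditionally $Z$ is binomial with parameters $d$ and $q/2$. Chebyshev's inequality gives $\Prob(Z<dq/4)\le8/(dq)\le0.1$ for $d\ge80/q$. The claimed probability bound thus holds on average over $\xs$, and hence for some fixed $\xs$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:astp}}

We analyze one trial, then one cycle, and then count the trials.

\begin{lemma}\label{lem:trial}
For all $x,c$ and $\rho>0$, the output of $\Trial(x,c,\rho)$ satisfies $\ell\le f$ and $z=c-s/\rho$. If $\rho\ge2L/N$, the trial is accepted with probability at least $0.99$.
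\end{lemma}

\begin{proof}
Each $\ell_i$ is a convex combination of tangents of $f_i$, so $\ell_i\le f_i$. The corrections $\nabla f(x)-\nabla f_i(x)$ sum to zero over the shuffled pass, so the pass ends at $z=c-\gamma\sum_is_i=c-s/\rho$. A Polyak step changes $z$ by $-\eta G$ and $s$ by $\eta G/(\gamma N)=\rho\eta G$, which preserves this identity.

Now let $\rho\ge2L/N$, that is, $\gamma\le1/(2L)$. Let $p$ minimize $P(u)=f(u)+\frac\rho2\ns{u-c}$, so that $\nabla f(p)=\rho(c-p)$. Put
\[
\sigma^2=\frac1N\sum_i\ns{\nabla f_i(x)-\nabla f_i(p)},\qquad Q=\rho\ns{c-p}+\frac{\sigma^2}{L}.
\]
At all times after the pass, $z$ minimizes $\ell(u)+\frac\rho2\ns{u-c}$. Denote the minimum by $\mathcal D$, so that this function equals $\mathcal D+\frac\rho2\ns{u-z}$. Define
\[
\Psi=P(p)-\mathcal D=f(p)-\ell(p)+\tfrac\rho2\ns{z-p},\qquad\Gamma=P(z)-\mathcal D=f(z)-\ell(z).
\]
Then $0\le\Psi\le\Gamma$. Write $\Psi_t$ and $\Gamma_t$ for their values after $t$ Polyak steps, viewing these steps as an infinite sequence independent of $m$.

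\emph{Step 1: the shuffled pass gives $\E\Psi_0\le26Q$.}
Let $\pi$ be the random order, and let $z_0=c,z_1,\dots,z_N$ be the points of the pass. Put $e_t=z_t-p$ and
\[
q_t=\nabla f_{\pi_t}(z_{t-1})-\nabla f_{\pi_t}(p),\qquad b_t=\ip{q_t,e_{t-1}},\qquad\zeta_i=\nabla f_i(p)-\nabla f_i(x)+\nabla f(x).
\]
Then $e_t=e_{t-1}-\gamma(q_t+\zeta_{\pi_t})$. By \eqref{eq:coco}, $b_t\ge0$ and $2\gamma^2\ns{q_t}\le\gamma b_t$. Hence
\begin{equation}\label{eq:pass}
\ns{e_t}\le\ns{e_{t-1}}-\gamma b_t-2\gamma\ip{\zeta_{\pi_t},e_{t-1}}+2\gamma^2\ns{\zeta_{\pi_t}}.
\end{equation}
The vectors $\zeta_i$ are deterministic, with mean $\nabla f(p)$ and variance at most $\sigma^2$. So $\E\ns{\zeta_{\pi_t}}\le\ns{\nabla f(p)}+\sigma^2$.

Given $\pi_1,\dots,\pi_{t-1}$, the vector $e_{t-1}$ is fixed, and the conditional mean of $\zeta_{\pi_t}$ is the average of $\zeta_i$ over the unused indices. These form a uniformly random set of size $N-t+1$. The second moment of that average is therefore at most $\ns{\nabla f(p)}+\sigma^2/(N-t+1)$. With $Y^2=\max_{0\le t\le N}\E\ns{e_t}<\infty$, Cauchy--Schwarz gives
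\[
\big|\E\ip{\zeta_{\pi_t},e_{t-1}}\big|\le Y\left(\n{\nabla f(p)}+\frac{\sigma}{\sqrt{N-t+1}}\right).
\]
Let $S^2=\ns{c-p}+\gamma^2N\sigma^2$, and note that $\gamma N\n{\nabla f(p)}=\n{c-p}$. Summing \eqref{eq:pass}, we get for every $t\le N$
\begin{align*}
\E\ns{e_t}+\gamma\sum_{j\le t}\E b_j
&\le S^2+2Y\big(\n{c-p}+2\gamma\sigma\sqrt N\big)+2S^2\\
&\le3S^2+2\sqrt5\,YS\le13S^2+\tfrac12Y^2 .
\end{align*}
Maximizing over $t$ shows that $Y^2\le26S^2$, so the right side is at most $26S^2$. At the end of the pass, convexity gives $f_{\pi_t}(p)-\ell_{\pi_t}(p)\le b_t$. Since $1/N=\rho\gamma$,
\[
\E\Psi_0\le\rho\,\E\Big[\gamma\sum_{t\le N}b_t+\ns{e_N}\Big]\le26\rho S^2=26\big(\rho\ns{c-p}+\gamma\sigma^2\big)\le26Q .
\]

\emph{Step 2: the Polyak steps give $\E\Gamma_m\le52e^{-12}Q$.}
Consider a step with index $i$, and put $r=f_i(z)-\ell_i(z)$ and $\theta=\eta/\gamma$. The step adds $\frac\theta N(r+\ip{G,u-z})$ to $\ell(u)$. It therefore increases $\mathcal D$ by
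\[
\frac{\theta r}{N}-\frac{\theta^2\ns G}{2\rho N^2}=\frac\theta N\Big(r-\frac\eta2\ns G\Big)\ge\frac{\theta r}{2N}.
\]
Applying \eqref{eq:self} to $f_i-\ell_i$ gives $\ns G\le2Lr$, so $\theta=1$. The mean of $r$ over $i$ is $\Gamma$. Hence
\[
\E\Psi_{t+1}\le\E\Psi_t-\frac{\E\Gamma_t}{2N}\le\Big(1-\frac1{2N}\Big)\E\Psi_t .
\]
Telescoping the first inequality and iterating the second, we obtain
\[
\E\Gamma_m=\frac1N\sum_{t=24N}^{25N-1}\E\Gamma_t\le2\,\E\Psi_{24N}\le52e^{-12}Q .
\]

\emph{Step 3: the test is passed if $\Gamma\le Q/16$.}
Apply \eqref{eq:self} to each $f_i-\ell_i$ at $x$ and at $p$:
\[
\sigma^2\le\frac2N\sum_i\big(\ns{\nabla f_i(x)-s_i}+\ns{\nabla f_i(p)-s_i}\big)\le4L\big(f(x)-\ell(x)\big)+4L\big(f(p)-\ell(p)\big).
\]
Also $\ns{z-c}\ge\frac12\ns{c-p}-\ns{z-p}$. So the right side of \eqref{eq:test} is at least
\[
\frac\rho4\ns{c-p}+\frac{\sigma^2}{8L}-\frac\rho2\ns{z-p}-\frac12\big(f(p)-\ell(p)\big)\ge\frac Q8-\Psi\ge\frac Q8-\Gamma .
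\]
The left side of \eqref{eq:test} is $\Gamma$, so the test is passed if $\Gamma\le Q/16$.

If $Q>0$, Markov's inequality bounds the probability of rejection by $832e^{-12}<0.01$. If $Q=0$, then $\Gamma_m=0$ almost surely, and the trial is accepted.
\end{proof}

The next two lemmas hold for every outcome of the random choices. Put $\Delta_j=f(w_j)-f(\xs)$.

\begin{lemma}\label{lem:cycle}
The estimates $\mu_j$ are nonincreasing and lie in $[\mu,L]$. Every completed cycle satisfies
\begin{equation}\label{eq:cycle}
0\le\Delta_j\le\frac{\mu_j}{2\mu}D_j .
\end{equation}
In particular $D_j\ge0$, and the method stops only at $\xs$.
\end{lemma}

\begin{proof}
Consider an accepted trial, and put $A'=A+a$ and $v'=v-as$. By Lemma~\ref{lem:trial}, $\ell(z)=\ell(c)-\ns s/\rho$. So \eqref{eq:test} reads
\[
f(z)\le\ell(c)-\frac{\ns s}{2\rho}+\frac12\big(f(x)-\ell(x)\big).
\]
Multiply by $A'$. We have $A'\ell(c)=A\ell(x)+a\ell(v)$, $A'/2\le A$, $a^2\le A'/\rho$ and $\ell\le f$. Hence, for every $u$,
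\begin{align*}
A'f(z)&\le Af(x)+a\ell(v)-\tfrac{a^2}2\ns s\\
&=Af(x)+a\ell(u)+\tfrac12\ns{v-u}-\tfrac12\ns{v'-u}.
\end{align*}
Since $\ell(u)\le f(u)$, the quantity $A(f(x)-f(u))+\frac12\ns{v-u}$ never increases within a cycle. At the end of cycle $j$ we have $M:=A\mu_j\ge12$ and
\[
M\big(f(w_j)-f(u)\big)\le f(w_{j-1})-f(u)+\tfrac{\mu_j}2\ns{w_{j-1}-u}.
\]

Suppose that $q=\mu_j/\mu\ge1$. Choose $u=w_{j-1}+t(\xs-w_{j-1})$ with $t=3/(2+q)\le1$. Then $f(w_{j-1})-f(u)\ge t\Delta_{j-1}$ and $\frac{\mu_j}2\ns{w_{j-1}-u}\le qt^2\Delta_{j-1}\le3t\Delta_{j-1}$. Rearranging gives
\[
D_j\ge\Big(1-\frac1M-\frac3M\Big)t\Delta_{j-1}\ge\frac{2\Delta_{j-1}}{2+q}.
\]
Therefore $\Delta_j=\Delta_{j-1}-D_j\le qD_j/2$, which is \eqref{eq:cycle}.

It remains to show that $\mu_j\ge\mu$, which we do by induction. Strong convexity and smoothness give $\mu_1=\mu_2=\lambda\in[\mu,L]$. If $\mu_{j-1},\mu_j\ge\mu$ and the method has not stopped after cycle $j$, then $0<D_j\le\Delta_{j-1}\le\mu_{j-1}D_{j-1}/(2\mu)$. The update rule now gives $\mu\le\mu_{j+1}\le\mu_j$.
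\end{proof}

Call a cycle $j$ that has been started \emph{early} if $\Delta_{j-1}>\epsilon$. Call a trial \emph{productive} if it is called with $\rho<4L/N$ and is accepted. Let $\Lambda=\log_2(\Delta_0/\epsilon)$.

\begin{lemma}\label{lem:count}
The total number of productive trials in early cycles is at most
\[
K_\epsilon=5(1+\Lambda+2\log_2\kappa)+28\sqrt{\kappa/N}\,(\Lambda+7).
\]
\end{lemma}

\begin{proof}
A productive trial of cycle $j$ has $A\rho<48L/(N\mu_j)$. It therefore multiplies $A$ by at least $1+\beta\ge2^\beta$, where $\beta=\min\{1,\sqrt{N\mu_j/(48L)}\}$. The cycle ends once $A$ has grown by a factor of $12<2^4$. So the number of its productive trials is at most
\begin{equation}\label{eq:percycle}
1+\frac4\beta\le5+28\sqrt{\frac\kappa N}\sqrt{\frac{\mu}{\mu_j}} .
\end{equation}

Let $W_j=\mu_j\mu_{j+1}D_j$. The update rule gives $\mu_{j+2}D_{j+1}\le\mu_jD_j/2$, so $W_{j+1}\le W_j/2$. If cycle $k>j$ has been started, Lemma~\ref{lem:cycle} yields
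\begin{equation}\label{eq:W}
\Delta_{k-1}\le\frac{W_{k-1}}{2\mu^2}\le2^{j-k}\frac{W_j}{\mu^2}\le2^{j-k}\Big(\frac{\mu_j}{\mu}\Big)^2\Delta_0 .
\end{equation}
For $t\in(0,1]$, let $\nu(t)$ be the number of early cycles $k$ with $\sqrt{\mu/\mu_k}\ge t$. If $j$ is the first of them, then by \eqref{eq:W} every later one satisfies $\epsilon<2^{j-k}t^{-4}\Delta_0$. Hence
\[
\nu(t)\le1+\Lambda+4\log_2(1/t).
\]
Since $\mu_k\le L$, the number of early cycles is $\nu(\kappa^{-1/2})\le1+\Lambda+2\log_2\kappa$. Moreover,
\[
\sum_{k\text{ early}}\sqrt{\frac\mu{\mu_k}}=\int_0^1\nu(t)\,dt\le1+\Lambda+\frac4{\log2}\le\Lambda+7 .
\]
Summing \eqref{eq:percycle} over the early cycles proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:astp}]
Monotonicity is part of Lemma~\ref{lem:cycle}. Consider the first $K$ trials, or all trials if the method stops sooner. Let $K_+$ be the number of productive trials among them, and let $K_-$ be the number of rejections with $\rho\ge2L/N$. By Lemma~\ref{lem:trial}, each trial contributes to $K_-$ with conditional probability at most $0.01$. Hence $\E e^{4K_-}\le(1+0.01(e^4-1))^K\le e^{0.54K}$, and
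\begin{equation}\label{eq:chernoff}
\Prob(K_-\ge K/4)\le e^{-K/3}.
\end{equation}

If the method stops, it has found $\xs$. So suppose that all $K$ trials take place. The parameter $\rho$ walks on the grid $\{2^k\lambda/N:k\in\mathbb Z\}$ and starts at $\lambda/N\in[\mu/N,L/N]$. Call an edge $(\rho,2\rho)$ of the grid \emph{high} if $\rho\ge2L/N$, and \emph{low} otherwise. Then $K_-$ counts the upward crossings of high edges, and $K_+$ counts the downward crossings of low edges.

High edges lie above the starting point, so each is crossed downward at most as often as upward. A low edge has at most one more upward than downward crossing, and this excess can occur only if the edge lies above the starting point. There are at most $\log_2(4\kappa)$ such edges. Therefore
\[
K\le2K_-+2K_++\log_2(4\kappa).
\]

Let $K$ be the smallest integer greater than $4K_\epsilon+2\log_2(4\kappa)+3\log(1/\delta)$. By \eqref{eq:chernoff}, with probability at least $1-\delta$ either the method has stopped or $K_+>K_\epsilon$. In the second case, Lemma~\ref{lem:count} shows that one of the first $K$ trials belongs to a cycle that is not early. In both cases a point $w_j$ with $\Delta_j\le\epsilon$ has been produced. The number of evaluations is at most
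\[
2N+28NK=\cO\Big(\big(N+\sqrt{N\kappa}\big)(1+\Lambda)+N\log\frac\kappa\delta\Big).\qedhere
\]
\end{proof}

\end{document}
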